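# Robust analysis of multivariate data with values not missing at random, when variables are placed at random

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputation under an unknown nonignorable mechanism is considered for an arbitrary bounded data matrix with $n$ subjects and $p$ variables. The variables are assigned to positions in the study by one random permutation. Subjects respond independently, in a way that may depend on the permutation and on all the missing values. Suppose that the response patterns lie in a known family of Vapnik–Chervonenkis dimension $V$, that every subject answers at least a fixed fraction of the positions, and that any two positions are answered together with probability bounded below. Then the matrix can be imputed with expected cut-norm error of order $\sqrt{V/p}+n^{-1/2}$, and this rate is minimax in the worst case over such families. The bound controls means, subgroup means and joint moments on average over variables, including variables that are never all observed together. No complete cases, fully observed covariates or low-rank structure are needed. When the variables are collected in a fixed number of waves, uniformly consistent imputation is possible exactly when the waves are linked by overlapping respondents, and sequential ridge regression achieves it.

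KEYWORDS: calibration, cut norm, nonignorable nonresponse, nonmonotone missing data, regression imputation

## 1. Introduction

Large studies seldom obtain everything they ask for. Respondents abandon a long questionnaire, skip some of its pages, or are absent from some waves of a panel. Their reasons are often related to the answers they would have given.

Let $X=(x_{ia})$ be the $n\times p$ matrix of values of variable $a$ for subject $i$, with $p\ge2$. We treat $X$ as fixed and assume only that its entries lie in $[-1,1]$. Each variable occupies a *position*, such as a place in the questionnaire or a slot in one of the waves. Position $j$ holds variable $\sigma(j)$, and $Y=(y_{ij})$, with $y_{ij}=x_{i\sigma(j)}$, is the arranged matrix. Throughout, $\sigma$ is a uniformly random permutation, common to all subjects and known to the analyst. We call this *random placement*. The values in $X$ are not affected by it.

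The response *pattern* of subject $i$ is $r_i\in\{0,1\}^p$, where $r_{ij}=1$ if $y_{ij}$ is observed. The patterns belong to a family $\mathcal R$ that is specified before $\sigma$ is drawn. Under attrition, for example, $\mathcal R$ consists of initial segments.

The missing-data *mechanism* is the distribution of the patterns. Unless stated otherwise, $r_1,\dots,r_n$ are independent given $\sigma$. Their distributions are unknown and may depend on $i$, on $\sigma$ and on every entry of $X$. Thus the data need not be missing at random (MAR; Rubin, 1976), and we write NMAR for this setting. Conditions on response probabilities are understood to hold for every $\sigma$.

Little and An (2003) argue that the options under an unknown NMAR mechanism are poor. They recommend measuring covariates that make MAR credible, and then predicting the missing values under weak assumptions. They leave general patterns for later work. Their recommendation raises a basic question: can measuring many variables be *proved* to remove nonignorable bias, even when all those variables are themselves incomplete? Our answer has four parts.

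(a) No guarantee is possible for a variable named in advance (Section 2). A guarantee on average over variables is possible, and one measure of imputation error, the cut norm, covers many analyses at once (Section 3).

(b) With a fixed number of waves, sequential ridge regression removes the bias as the numbers of subjects and of variables per wave grow, provided overlapping respondents link the waves. Without such links no method does so (Theorem 1, Section 4).

(c) For general patterns, the error is bounded in terms of the complexity of $\mathcal R$, however complicated the mechanism. It suffices that each subject answers a fixed fraction of the positions and that pairs of positions have response probabilities bounded below. This is our main result (Theorem 2, Section 5).

(d) The resulting rate is optimal in the worst case over families of each Vapnik–Chervonenkis (VC) dimension (Theorem 3, Section 6). Section 7 gives some extensions and Section 8 concludes.

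## 2. Limitations of analyses that leave the mechanism unspecified

A familiar example shows why our restrictions are needed. Let one variable take values $\pm1$, with mean either $1/2$ or $-1/2$, and let all other variables be zero. Subjects with the commoner value omit the wave containing this variable with probability $2/3$. The observed data then have the same distribution under both means, so only bounds are available for this variable (Horowitz and Manski, 2000).

If placement is not random, a wave can be filled with copies of this variable, and a fixed fraction of the means is lost. If the patterns are unrestricted, the same concealment can be applied separately to many independent variables, with the same result.

An unrestricted likelihood analysis that ignores the mechanism can fail even under our conditions. Let all the variables equal a single fair sign $U$, and let there be two waves. A subject answers both with probability $\delta<1/2$. Otherwise the subject answers only the first if $U=1$, and only the second if $U=-1$.

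Consider the large-sample ignorable likelihood over all distributions on $\{-1,1\}^p$. Let $a$ and $b$ be the masses at the two constant vectors. The remaining mass is best placed on the vector that is $1$ in the first wave and $-1$ in the second, giving the loglikelihood

$$\tfrac{\delta}{2}(\log a+\log b)+\tfrac{1-\delta}{2}\{\log(1-a)+\log(1-b)\}.$$

The maximum is at $a=b=\delta$. Every estimated mean is then wrong by $1-2\delta$, for every $p$ and every placement. Examples of this type are discussed by Jaeger (2005).

Earlier positive results follow two main lines. The first treats covariates as a random selection from a universe of variables. This idea is due to Altonji, Elder and Taber (2005) for confounding and to Schouten (2018) for nonresponse, and random placement is a version of it. Chen (2023) obtains model-free guarantees for synthetic controls, on average over treatment times. These methods rely on covariates or control units that are fully observed.

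The second line restricts the data. Chatterjee (2020) and Agarwal et al. (2023) allow irregular patterns but assume low rank. Verchand et al. (2026) study Gaussian data with an arbitrary mechanism on a fraction of the cases. Athey and Imbens (2025) prove consistency in a smooth nonparametric factor model, with a mechanism that is ignorable given the latent factors. The results below need neither a fully observed block nor a model for the data, and they allow a value to influence its own missingness.

Our lower bounds use the following device. Call a matrix together with a permitted mechanism a *scenario*. Suppose two random scenarios, each independent of $\sigma$, can be coupled so that they yield the same $\sigma$ and the same observed data. By the triangle inequality, the worst-case expected error of any estimator is at least half the expected distance between the two targets.

## 3. What can one filled-in data set deliver?

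For a vector $z\in\mathbb R^N$, let $\|z\|=N^{-1}\sum_k|z_k|$. Euclidean and spectral norms are written $\|\cdot\|_2$. For an $n\times p$ matrix $A$ with rows $a_i$, define

$$\bar A(g)=n^{-1}\sum_{i=1}^n g_ia_i,\qquad \|A\|_\square=\max_{g\in[-1,1]^n}\|\bar A(g)\|. \tag{1}$$

By convexity the maximum is attained at a vector of signs. Up to a constant factor, (1) is the normalized cut norm of Frieze and Kannan (1999). The Cauchy–Schwarz inequality gives $\|A\|_\square\le\|A\|_2/\sqrt{np}$.

Individual missing entries cannot be recovered in general, since they may be pure noise. The following standard argument shows that accuracy in cut norm is enough for many purposes.

**Proposition 1.** Let $\hat Y$ have entries in $[-1,1]$, and put $\Delta=\|\hat Y-Y\|_\square$.

(a) For every subgroup containing a fraction $f$ of the subjects, the subgroup means computed from $\hat Y$ have average absolute error at most $\Delta/f$.

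(b) For $1\le q\le p$, the average over all $q$-tuples of distinct positions of

$$\Big|n^{-1}\sum_i\big(\hat y_{ij_1}\cdots\hat y_{ij_q}-y_{ij_1}\cdots y_{ij_q}\big)\Big|$$

is at most $qp\Delta/(p-q+1)$.

**Proof.** For (a), take $g$ to be the indicator of the subgroup. For (b), replace the factors one at a time. The $k$th difference is $n^{-1}\sum_i g_i(\hat y_{ij_k}-y_{ij_k})$, where $g\in[-1,1]^n$ does not depend on $j_k$. Average its absolute value over the $p-q+1$ choices of $j_k$. ∎

## 4. Robust NMAR inference with a fixed number of waves

### 4.1. Sequential prediction

Divide the positions into $L\ge2$ waves of sizes $b_1,\dots,b_L$, and let $b=\min_s b_s$. Let $\Gamma$ be a known graph on the waves. We permit every mechanism that satisfies the following condition.

**(W)** Each subject answers a nonempty set of whole waves. Each subject answers any given wave, and any given pair of waves joined in $\Gamma$, with probability at least $\delta>0$.

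Suppose $\Gamma$ is connected. Fix a spanning tree and put

$$\lambda=\frac{32\log(n+p)}{\min(n,b)}.$$

Write $Y_s$ for the columns of $Y$ in wave $s$. For neighbors $s,t$ in the tree, let $S$ be the set of subjects who answered both, and let $Y_{S,s}$ contain their rows of $Y_s$. Fit the ridge regression

$$\hat B_{st}=\big(Y_{S,s}^{\mathrm T}Y_{S,s}+\lambda nb_sI\big)^{-1}Y_{S,s}^{\mathrm T}Y_{S,t}. \tag{2}$$

To impute a missing wave for a subject, start from a nearest wave in the tree that the subject answered. Apply the regressions (2) along the path, using each prediction as the regressor in the next step. Call the resulting matrix $\hat Y$.

This is a version of the sequential scheme outlined by Little and An (2003, Section 7); see also Raghunathan et al. (2001). It involves no estimated propensity and does not require the value of $\delta$.

**Theorem 1.** Assume random placement and (W).

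(a) Suppose $\Gamma$ is connected and $\lambda\le1$. For every $X$ and every permitted mechanism, with probability at least $1-2L/(n+p)$,

$$\|\hat Y-Y\|_\square\le\frac{\|\hat Y-Y\|_2}{\sqrt{np}}\le 2\Big(\frac{6}{\sqrt\delta}\Big)^{L-1}\sqrt{L\lambda}. \tag{3}$$

(b) Suppose $\Gamma$ is not connected and $\delta\le1/4$. For every estimator $\hat m$ of the column means, there are a matrix and a permitted mechanism with

$$E\|\hat m-\bar Y(\mathbf 1)\|\ge \frac14-\frac1{2\sqrt n}.$$

Thus, for fixed $L$ and $\delta\le1/4$, and with $\lambda\to0$, uniformly consistent imputation in cut norm is possible if and only if $\Gamma$ is connected.

The predictions may leave $[-1,1]$. Replacing $\hat Y$ by a nearest completion with entries in $[-1,1]$, in spectral norm, at most doubles the bound (3), and Proposition 1 then applies. For example, suppose everyone answers either waves 1 and 2 or waves 2 and 3. Then most covariances between waves 1 and 3 are recovered, although nobody answers both.

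Chaining overlapping blocks is familiar in low-rank completion (Bishop and Yu, 2014). Here no rank condition is imposed, and the linear regressions need not be correctly specified.

### 4.2. Proof of Theorem 1

We use the matrix Chernoff inequality (Tropp, 2011, Theorem 2.2; Tropp, 2012, Theorem 1.1). Let $M$ be a sum of positive semidefinite $d\times d$ matrices of norm at most $\beta$. The summands are either independent or sampled uniformly without replacement from a finite collection. If $EM=I$, then each of the events $\lambda_{\min}(M)\le1/2$ and $\lambda_{\max}(M)\ge2$ has probability at most $d\,e^{-1/(8\beta)}$. Its application to regularized Gram matrices follows the analysis of column sampling (Bach, 2013).

**Two matrix comparisons.** Put $Z=Y/\sqrt{np}$, $K=ZZ^{\mathrm T}$ and $K_s=Y_sY_s^{\mathrm T}/(nb_s)$. The matrix $K$ does not depend on $\sigma$. Apply the inequality to the summands

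$$b_s^{-1}(K+\lambda I)^{-1/2}(xx^{\mathrm T}/n+\lambda I)(K+\lambda I)^{-1/2},$$

where $x$ runs over the columns placed in wave $s$. Their norms are at most $2/(\lambda b)$. Except with probability $2n/(n+p)^2$,

$$\tfrac12(K+\lambda I)\preceq K_s+\lambda I\preceq2(K+\lambda I). \tag{4}$$

Next condition on $\sigma$ and fix a tree edge, with respondent set $S$ and $\pi_i=\Pr(i\in S)\ge\delta$. Put $N=Z^{\mathrm T}Z+(\lambda/\delta)I$. The independent summands

$$n^{-1}N^{-1/2}\Big\{\frac{1(i\in S)}{\pi_i\,p}\,y_iy_i^{\mathrm T}+\frac\lambda\delta I\Big\}N^{-1/2}$$

have total expectation $I$ and norms at most $2/(\lambda n)$. Except with probability $p/(n+p)^2$, it follows that

$$Z^{\mathrm T}Z\preceq(2/\delta)\big(Z_S^{\mathrm T}Z_S+\lambda I\big), \tag{5}$$

where $Z_S$ contains the rows in $S$. With the stated probability, (4) holds for all waves and (5) for all tree edges. We work on this event.

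**One regression.** Fix neighbors $s,t$ and a vector $u\in\mathbb R^n$. Among vectors supported on $S$, let $v$ minimize

$$Q_s(v)=(u-v)^{\mathrm T}K_s(u-v)+\lambda\|v\|_2^2 .$$

Its coordinates in $S$ are $(Y_{S,s}Y_{S,s}^{\mathrm T}+\lambda nb_sI)^{-1}Y_{S,s}Y_s^{\mathrm T}u$. Hence

$$v^{\mathrm T}Y_t=u^{\mathrm T}Y_s\hat B_{st}. \tag{6}$$

Let $Q$ be the same criterion with $K$ in place of $K_s$, and let $v^*$ minimize it over the same vectors. By (5),

$$Q(v^*)=\lambda\,u^{\mathrm T}Z\big(Z_S^{\mathrm T}Z_S+\lambda I\big)^{-1}Z^{\mathrm T}u\le2\lambda\|u\|_2^2/\delta .$$

By (4), $K_s\preceq2K+\lambda I$, and so

$$Q_s(v)\le Q_s(v^*)\le3Q(v^*)+2\lambda\|u\|_2^2\le8\lambda\|u\|_2^2/\delta .$$

Write $|z|_K^2=z^{\mathrm T}(K+\lambda I)z$. The lower bound in (4) gives

$$|u-v|_K^2\le2\{2Q_s(v)+2\lambda\|u\|_2^2\}\le36\lambda\|u\|_2^2/\delta.$$

With $\gamma=6/\sqrt\delta$, we have shown that

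$$\|v\|_2\le\gamma\|u\|_2,\qquad |u-v|_K\le\gamma\sqrt\lambda\,\|u\|_2. \tag{7}$$

**A sequence of regressions.** Fix a wave $t$ and $u\in\mathbb R^n$. Write $u=\sum_su^s$, where $u^s$ is supported on the subjects whose prediction of wave $t$ starts from wave $s$. Those who answered wave $t$ have $s=t$.

Apply (6) and (7) along the path from $s$ to $t$, which has at most $L-1$ edges. This yields $v^s$ with $(u^s)^{\mathrm T}\hat Y_t=(v^s)^{\mathrm T}Y_t$ and

$$|v^s-u^s|_K\le(\gamma+\dots+\gamma^{L-1})\sqrt\lambda\,\|u^s\|_2\le\tfrac65\gamma^{L-1}\sqrt\lambda\,\|u^s\|_2 .$$

Put $z=\sum_s(v^s-u^s)$. Since $\sum_s\|u^s\|_2\le\sqrt L\|u\|_2$,

$$\frac{\|u^{\mathrm T}(\hat Y_t-Y_t)\|_2^2}{nb_t}=z^{\mathrm T}K_tz\le2|z|_K^2\le4\gamma^{2L-2}L\lambda\|u\|_2^2 .$$

Multiplying by $b_t/p$ and summing over $t$ proves (a).

**Disconnected waves.** Split the waves into two nonempty groups with no edge between them. In the first scenario $x_{ia}=U_i\xi_a$, where the $U_i$ and $\xi_a$ are independent fair signs. Subject $i$ answers exactly one group, choosing the first with probability $3/4$ if $U_i=1$ and $1/4$ otherwise.

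For the second scenario, reverse $\xi_a$ for the variables placed in the second group, and reverse $U_i$ for the subjects who answer that group. No observed value changes. The new signs $\xi'_a$ are fair and independent of $\sigma$. The new signs $U_i'$ are independent with mean $1/2$, and each subject now chooses a group by an independent fair coin.

Both scenarios satisfy (W). Their column means differ by at least $|\bar U'|-|\bar U|$, whose expectation is at least $1/2-n^{-1/2}$. The device of Section 2 gives (b). ∎

## 5. Robust NMAR inference with general patterns

The constant in (3) grows exponentially with $L$, and a general family of patterns has no waves at all. It may be that no two subjects have the same pattern. We now give a method for this case.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. The Rademacher complexity of a bounded set $T\subset\mathbb R^p$ is

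$$w(T)=p^{-1}E\sup_{t\in T}\Big|\sum_j\varepsilon_jt_j\Big| .$$

It is unchanged when $T$ is replaced by its symmetric convex hull. Put $w_0=w(\mathcal R\cup\{\mathbf 1\})$.

The VC dimension of $\mathcal R$ is the largest size of a set of positions on which every pattern of zeros and ones occurs. If it is at most $V$, where $V\ge1$, then

$$w_0\le w(\mathcal R)+p^{-1/2}\le c_0\sqrt{V/p} \tag{8}$$

for a universal constant $c_0$ (Boucheron, Bousquet and Lugosi, 2005, Section 3). Table 1 gives examples.

**Table 1. Complexity of some families of patterns.**

| Family | Upper bound on $w_0$ |
|---|---|
| Monotone | $c_0p^{-1/2}$ |
| At most $k$ runs of missing positions | $c_0\sqrt{2k/p}$ |
| Subsets of $L$ waves | $\sqrt{L/p}$ |
| Any of these, with up to $s$ further items skipped arbitrarily | previous bound plus $s/p$ |

We use two conditions, with known constants $\rho,\delta\in(0,1]$.

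**(G1)** Every $r\in\mathcal R$ has $|r|=\sum_jr_j\ge\rho p$.

**(G2)** Subjects respond independently, and $\pi_i(j,l)=\Pr(r_{ij}=r_{il}=1)\ge\delta$ for all $i,j,l$.

### 5.1. Pairwise calibration

Calibration adjusts weights to reproduce known totals (Deville and Särndal, 1992). Here no total is known. We instead divide each subject equally among the positions that the subject answered, using

$$W_l(r)=p\,r_l/|r|,\qquad p^{-1}\sum_lW_l(r)=1 .$$

The share assigned to position $l$ has an observed total for that position. We calibrate the respondents to both $j$ and $l$ to this total, and then average over $l$.

A single total is a weak constraint. It becomes informative when the weights are allowed to vary with $j$ and $l$ only in the limited way that the patterns do. With products and ratios taken coordinatewise, let

$$\mathcal H_0=\Big\{\frac{rr'}{e}:\ r,r'\in\mathcal R\cup\{\mathbf 1\},\ e\in\operatorname{conv}(\mathcal R\cup\{\mathbf 0,\mathbf 1\}),\ \min_je_j\ge\delta\Big\}.$$

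Let $\mathcal H$ be $\rho^{-1}$ times the symmetric convex hull of $\mathcal H_0$. This set is compact, and it contains $\mathbf 1$ and every $W(r)$.

Call an array $v=(v_1,\dots,v_n)$ of $p\times p$ matrices *admissible* if every row and column of each $v_i$ lies in $\mathcal H$, and $v_i(j,l)=0$ unless $r_{ij}=r_{il}=1$. The method has three steps.

(i) For $g\in[-1,1]^n$, choose an admissible $v^g$ that minimizes the imbalance

$$C(g,v)=p^{-2}\sum_{j,l}\Big|n^{-1}\sum_i\{v_i(j,l)-g_iW_l(r_i)\}y_{il}\Big| . \tag{9}$$

(ii) Estimate $\bar Y(g)$ by the vector $\hat m(g)$ with coordinates

$$\hat m_j(g)=n^{-1}\sum_iu_{ij}y_{ij},\qquad u_{ij}=p^{-1}\sum_lv^g_i(j,l). \tag{10}$$

(iii) Among matrices $A$ with entries in $[-1,1]$ that agree with the observed values, let $\hat Y$ minimize

$$\max_{g\in\{-1,1\}^n}\|\bar A(g)-\hat m(g)\|.$$

Missing values have coefficient zero in (9) and (10). The largest imbalance $\hat C=\max_{g\in\{-1,1\}^n}C(g,v^g)$ is therefore also a function of the observed data.

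**Theorem 2.** Assume random placement and (G1), and let $X$ be any matrix with entries in $[-1,1]$.

(a) There is a random variable $D$, not depending on the realized patterns, with $ED\le96w_0/(\rho\delta^2)$, such that for all $r_1,\dots,r_n\in\mathcal R$,

$$\|\hat Y-Y\|_\square\le2\hat C+8D .$$

(b) For every mechanism satisfying (G2), $E\hat C\le8/\sqrt{\rho\delta n}$. Hence

$$E\|\hat Y-Y\|_\square\le\frac{768\,w_0}{\rho\delta^2}+\frac{16}{\sqrt{\rho\delta n}} . \tag{11}$$

For fixed $\rho$ and $\delta$, (8) makes this bound of order $\sqrt{V/p}+n^{-1/2}$. It is of order $n^{-1/2}$ once $p\ge Vn$.

Part (a) uses neither independence between subjects nor a lower bound on response probabilities. If a failure of (G2) harms the imputation by more than $8D$, the harm is reflected in the observable quantity $\hat C$.

### 5.2. Two lemmas

We use the contraction inequality of Ledoux and Talagrand (1991, Theorem 4.12). If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, then

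$$E\sup_{t\in T}\Big|\sum_k\varepsilon_k\phi(t_k)\Big|\le2E\sup_{t\in T}\Big|\sum_k\varepsilon_kt_k\Big| . \tag{12}$$

Combined with symmetrization, it shows that independent bounded processes $Z_k$ satisfy

$$E\sup_\theta\Big|\sum_k\{|Z_k(\theta)|-E|Z_k(\theta)|\}\Big|\le4E\sup_\theta\Big|\sum_k\varepsilon_kZ_k(\theta)\Big| . \tag{13}$$

This way of sampling sums of absolute values appears in Talagrand (1990). Rudelson and Vershynin (2007) use related arguments for cut norms of random submatrices.

The first lemma concerns weights that change from one position to the next. It compares their effect on the variable in their own position with their effect on a typical variable. The comparison is uniform, so the weights may depend on the data and on $\sigma$.

**Lemma 1.** For a bounded set $T\subset\mathbb R^p$, let

$$D(T)=\sup_t\bigg|\,p^{-1}\sum_j\Big|n^{-1}\sum_it_{ij}y_{ij}\Big|-p^{-1}\sum_j\|\bar Y(t_{\cdot j})\|\,\bigg| ,$$

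where the supremum is over $n\times p$ matrices $t$ whose rows lie in $T$. Under random placement, $ED(T)\le8w(T)$.

**Proof.** Put

$$h_t(j,a)=n^{-1}\sum_it_{ij}x_{ia},\qquad A_t(j,a)=|h_t(j,a)|-p^{-1}\sum_{a'}|h_t(j,a')| .$$

Then $\sum_aA_t(j,a)=0$ and $D(T)=p^{-1}\sup_t|\sum_jA_t(j,\sigma(j))|$.

We first compare $\sigma$ with sampling with replacement, in the spirit of Hoeffding (1963). Draw $J(1),\dots,J(p)$ independently and uniformly from $\{1,\dots,p\}$. For each value $a$ that occurs, choose uniformly one $j$ with $J(j)=a$, and set $\sigma(j)=a$. Match the remaining positions and values uniformly.

The joint law of $(J,\sigma)$ is invariant under relabeling of positions and under relabeling of values. Hence $\sigma$ is uniform. Moreover, given $\sigma$, the value $J(j)$ equals $\sigma(j)$ with a probability $\tau$ that depends on neither $j$ nor $\sigma$, and is otherwise uniform on the other values. The number of agreements equals the size of the range of $J$, so $\tau=1-(1-1/p)^p$. Therefore

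$$E\{A_t(j,J(j))\mid\sigma\}=\kappa A_t(j,\sigma(j)),\qquad \kappa=\tau-\frac{1-\tau}{p-1}=1-\Big(1-\frac1p\Big)^{p-1}\ge\frac12 .$$

Jensen's inequality and (13) now give

$$ED(T)\le\frac2pE\sup_t\Big|\sum_jA_t(j,J(j))\Big|\le\frac8pE\sup_t\Big|\sum_j\varepsilon_jh_t(j,J(j))\Big| .$$

The last expression is at most

$$\frac8{np}\sum_iE\sup_{z\in T}\Big|\sum_j\varepsilon_jz_jx_{iJ(j)}\Big| .$$

Given $J$, each expectation is a convex function of the multipliers $x_{iJ(j)}\in[-1,1]$. It is therefore largest when they are signs, in which case it equals $pw(T)$. ∎

The second lemma will show that good calibration weights exist for every $g$ at once, including choices of $g$ that depend on who responded.

**Lemma 2.** Let $(a_i,b_i)$, $i=1,\dots,n$, be independent pairs of bounded random vectors in $\mathbb R^N$. Suppose that $E|c^{\mathrm T}a_i|\le E|c^{\mathrm T}b_i|$ for all $c$ and $i$, and that $E\|a_i\|_2^2$ and $E\|b_i\|_2^2$ are at most $Ns^2$. Then

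$$E\max_{g\in[-1,1]^n}\ \min_{f\in[-1,1]^n}\Big\|n^{-1}\sum_i(g_ia_i-f_ib_i)\Big\|\le\frac{8s}{\sqrt n}.$$

**Proof.** Write $\|z\|=N^{-1}\max_{c\in[-1,1]^N}c^{\mathrm T}z$. By the bilinear minimax theorem, the minimum over $f$ and the maximum over $c$ can be exchanged. The quantity under the expectation thus equals

$$\frac1{nN}\max_{c\in[-1,1]^N}\sum_i\big(|c^{\mathrm T}a_i|-|c^{\mathrm T}b_i|\big).$$

Each summand has nonpositive mean. Centering the two sums and applying (13) to each bounds the expectation by

$$4E\Big\|n^{-1}\sum_i\varepsilon_ia_i\Big\|+4E\Big\|n^{-1}\sum_i\varepsilon_ib_i\Big\| .$$

By the Cauchy–Schwarz inequality, each of these two expectations is at most $s/\sqrt n$. ∎

### 5.3. Proof of Theorem 2

**Complexity of the weights.** On $[\delta,1]$, the function $1/x$ agrees with a $\delta^{-2}$-Lipschitz function that vanishes at zero. By (12), the vectors $1/e$ in the definition of $\mathcal H_0$ have complexity at most $2w_0/\delta^2$. Coordinatewise,

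$$\frac{rr'}e=\Big(\frac1e-\frac{2-r-r'}\delta\Big)_+ .$$

Another application of (12) gives

$$w(\mathcal H_0)\le2(2\delta^{-2}+4\delta^{-1})w_0\le12w_0/\delta^2.$$

Put $D=D(\mathcal H)$. Lemma 1 gives $ED\le96w_0/(\rho\delta^2)$. Note also that $D(2\mathcal H)=2D$.

**Part (a).** Fix $g$ and put

$$t^j_{il}=v^g_i(j,l)-g_iW_l(r_i).$$

For each $j$, the rows of the matrix $t^j$ lie in $2\mathcal H$. Apply the definition of $D(2\mathcal H)$ to $t^j$ and average over $j$. This gives

$$p^{-2}\sum_{j,l}\|\bar Y(t^j_{\cdot l})\|\le C(g,v^g)+2D .$$

The average of $t^j_{\cdot l}$ over $l$ is $u_{\cdot j}-g$. By the triangle inequality,

$$p^{-1}\sum_j\|\bar Y(u_{\cdot j}-g)\|\le C(g,v^g)+2D . \tag{14}$$

The vector $u_{i\cdot}$ is an average of columns of $v_i^g$, so it lies in $\mathcal H$. The matrix $(u_{ij}-g_i)$ therefore also has rows in $2\mathcal H$. Applying the definition of $D(2\mathcal H)$ to this matrix, and using (14), gives

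$$\|\hat m(g)-\bar Y(g)\|=p^{-1}\sum_j\Big|n^{-1}\sum_i(u_{ij}-g_i)y_{ij}\Big|\le C(g,v^g)+4D . \tag{15}$$

The true matrix $Y$ is a candidate in step (iii), so the minimum there is at most $\hat C+4D$. Together with (15), this gives $\|\hat Y-Y\|_\square\le2(\hat C+4D)$.

**Part (b).** Condition on $\sigma$. Let $r_1',\dots,r'_n$ be an independent copy of the patterns, and define

$$v_i^*(j,l)=\frac{r_{ij}\,r_{il}\,W_l(r_i')}{\pi_i(j,l)} .$$

The matrix $\pi_i$ is symmetric, and its $j$th row is $E(r_{ij}r_i)$. This row lies in $\operatorname{conv}(\mathcal R\cup\{\mathbf 0\})$ and has entries at least $\delta$. Hence every row and column of $v_i^*$ lies in $\mathcal H$, and the array $(f_iv_i^*)$ is admissible for every $f\in[-1,1]^n$.

Apply Lemma 2 with $N=p^2$ and

$$a_i(j,l)=W_l(r_i)y_{il},\qquad b_i(j,l)=v^*_i(j,l)y_{il}.$$

The vector $E(b_i\mid r_i')$ has entries $W_l(r_i')y_{il}$, so it has the same distribution as $a_i$. Jensen's inequality gives $E|c^{\mathrm T}a_i|\le E|c^{\mathrm T}b_i|$. Also,

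$$p^{-1}\sum_lW_l(r)^2=p/|r|\le1/\rho,\qquad E\{r_{ij}r_{il}/\pi_i(j,l)^2\}\le1/\delta,$$

so we may take $s^2=1/(\rho\delta)$. Finally,

$$C(g,v^g)\le\min_{f\in[-1,1]^n}\Big\|n^{-1}\sum_i(g_ia_i-f_ib_i)\Big\|$$

for every $g$. Lemma 2 yields $E\hat C\le8/\sqrt{\rho\delta n}$, and (11) follows from (a). ∎

## 6. Optimality of the rate

Let $1\le V\le p/2$. Divide the positions into $2V$ waves whose sizes differ by at most one. Let $\mathcal R_V$ consist of the patterns made up of at least $V$ whole waves. This family has VC dimension $V$ and satisfies (G1) with $\rho=1/4$. Each wave has at most $p/V$ positions.

**Theorem 3.** Let $\delta\le1/3$ and $n\ge1$. For every estimator $\hat m$ of the column means, the supremum of $E\|\hat m-\bar Y(\mathbf 1)\|$, over matrices with entries $\pm1$ and mechanisms on $\mathcal R_V$ satisfying (G2), is at least

$$\frac1{50}\Big(\sqrt{\frac Vp}+\frac1{\sqrt n}\Big).$$

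The cut norm dominates the average error of the column means. Thus, for fixed $\rho\le1/4$ and $\delta\le1/3$, Theorems 2 and 3 determine the minimax rate in the worst case over families of VC dimension $V$. Imputing the whole matrix in cut norm is no harder, in rate, than estimating its column means.

The proof rests on hiding a shift exactly. An approximate concealment would not be enough, since a large sample would detect it.

**Lemma 3.** Let $\eta=\frac1{20}\sqrt{V/p}$. Let $P_+$ and $P_-$ be the laws of $p$ independent signs with means $\eta$ and $-\eta$ respectively. There is a coupling of $P_+$ and $P_-$ under which the two vectors always agree on at least $V$ whole waves.

**Proof.** Let $d(z,z')$ count the waves on which $z$ and $z'$ differ. By the finite form of Strassen's (1965) theorem, it suffices to show that $P_+(F)+P_-(G)\le1$ whenever $d>V$ on $F\times G$.

Suppose the sum exceeds one. Reversing all signs and exchanging the two sets if necessary, assume that $\alpha=P_+(F)\le P_-(G)$. Then $\alpha>0$.

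We first bound $\alpha$ from below. Let $F_1$ be the set of vectors that agree with some member of $F$ on the first $V$ waves, and define $F_2$ similarly from the last $V$ waves. These events are independent, contain $F$, and are disjoint from $G$. One of them, say $F_1$, has $P_+(F_1)\ge\alpha^{1/2}$. Since $\eta\le1/20$,

$$\Lambda=E_-\Big(\frac{dP_+}{dP_-}\Big)^3=\Big\{\frac{1+10\eta^2+5\eta^4}{(1-\eta^2)^2}\Big\}^p\le e^{13\eta^2p}.$$

Hölder's inequality gives $P_+(F_1)\le\Lambda^{1/3}P_-(F_1)^{2/3}$. Therefore

$$\alpha>1-P_-(G)\ge P_-(F_1)\ge\alpha^{3/4}\Lambda^{-1/2}.$$

It follows that both $P_+(F)$ and $P_-(G)$ exceed $\Lambda^{-2}\ge e^{-26V/400}$.

Now let $h(z)=\min_{z'\in F}d(z,z')$. Changing one wave changes $h$ by at most one. Under either law, McDiarmid's (1989) inequality bounds the probability of a deviation of at least $t$ from the mean, in a given direction, by $e^{-t^2/V}$. Since $h=0$ on $F$ and $h>V$ on $G$,

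$$E_+h\le0.26V,\qquad E_-h\ge0.74V. \tag{16}$$

On a single wave, the Kullback–Leibler divergence between the two laws is at most

$$\frac pV\,\eta\log\frac{1+\eta}{1-\eta}\le\frac3{400}.$$

By Pinsker's inequality, their total variation distance is at most $1/16$. Coupling the $2V$ waves separately gives $E_-h-E_+h\le V/8$, which contradicts (16). ∎

**Proof of Theorem 3.** Generate the subjects independently of each other and of $\sigma$. With probability $1/2$, a subject is fully observed and has a row drawn from $(P_++P_-)/2$, the same in both scenarios. Otherwise, draw a pair from Lemma 3 and reveal the first $V$ waves on which its members agree. The subject's row is the first member in one scenario and the second member in the other.

The two row distributions are $(3P_++P_-)/4$ and $(P_++3P_-)/4$. Both are invariant under permutations of the coordinates, so in each scenario $X$ is independent of $\sigma$. Given its row, a subject is fully observed with probability at least $1/3$, so (G2) holds. The observed data coincide, while each column mean differs between the scenarios by $\eta$ in expectation. The worst-case risk is therefore at least

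$$\eta/2=\tfrac1{40}\sqrt{V/p}.$$

For the second term, let the entries be independent fair signs. Each subject answers either everything or only the first $V$ waves, according to a fair coin. Obtain a second scenario by reversing every missing entry.

In at least $p/4$ columns, the difference $S$ between the two column totals is a sum of $n$ independent variables, each equal to $2,0,-2$ with probabilities $1/4,1/2,1/4$. Since $ES^2=2n$ and $ES^4\le12n^2$, Hölder's inequality gives

$$E|S|\ge(ES^2)^{3/2}/(ES^4)^{1/2}\ge\sqrt{2n/3}.$$

The worst-case risk is therefore at least $\frac18\sqrt{2/(3n)}\ge1/(10\sqrt n)$. The two lower bounds together prove the theorem. ∎

## 7. Extensions to other analyses

**Population means.** Suppose the rows of $X$ are a random sample from a population, drawn independently of $\sigma$. Theorem 2 holds conditionally on $X$. Let $B$ be the right side of (11) plus $n^{-1/2}$. The imputed column means then estimate the population means with expected average error at most $B$. By Markov's inequality, intervals of half-width $B/\alpha$ cover an expected fraction of at least $1-\alpha$ of these means.

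**Categorical and transformed variables.** The method can be applied to any bounded transformation of each variable, such as its square or the indicator of a category. The proof of Proposition 1(b) is unchanged when the factors come from different imputed matrices, with $\Delta$ the largest of their errors. For variables with a fixed number of categories, the $q$-way contingency tables are therefore recovered at the rate in (11), on average over tables, for each fixed $q$. Only pairs of positions need to be observed together.

**Computation.** The proof of Theorem 2 remains valid when $\mathcal H$ is replaced by a larger compact symmetric convex set $\mathcal H'$, with $ED\le8w(\mathcal H')$. For $L$ waves, we may take all vectors that are constant within waves and bounded in absolute value by $1/(\rho\delta)$. Then $w(\mathcal H')\le\sqrt{L/p}/(\rho\delta)$, and computing $\hat m(g)$ for a given $g$ requires $L^2$ linear programs, each with at most $n$ weights. The column means correspond to $g=\mathbf 1$.

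Step (iii) ranges over all sign vectors, and we do not claim a polynomial-time algorithm for it. The method of Section 4 needs only ridge regressions.

## 8. Conclusions

Little and An (2003) advise meeting nonignorable nonresponse by measuring more variables. Under random placement this advice can be justified without assuming MAR, and even when every variable is incomplete. A mechanism that chooses among patterns of low complexity cannot conceal much about many variables at once. Under (G1) and (G2), the error that remains is at most of order $\sqrt{V/p}+n^{-1/2}$, and no smaller order holds for all families of VC dimension $V$.

The guarantees have limits. They hold on average over variables, so a prespecified primary outcome still calls for a sensitivity analysis. They require that placement be random and leave the answers unchanged, which suits questionnaire items and topical modules but not repeated measurements ordered by time. The constants have not been optimized, and we have not studied performance at realistic sample sizes. It remains open to find an efficient algorithm for general patterns, and to determine the exact rate for each individual family.
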